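\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dz}{\,\mathrm{d}z}

\begin{document}

\title[Convex gradient flows in finite and infinite dimension]{A short proof of the difference between convex gradient flows in finite and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Siegel and Wojtowytsch on the excess energy $E(t)=f(x_t)-\inf f$ along gradient flows of convex functions:
\begin{enumerate}
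\item Without a minimizer, there is no rate of decay.
\item With a minimizer, $E$ is integrable, and hence $o(1/t)$.
\item In infinite dimension, one quadratic objective shows that integrability is the best possible statement.
\item In finite dimension with a minimizer, and along every flow of finite length, more is true. For example, $\liminf_{t\to\infty}t\log^2(t)\,E(t)=0$.
\end{enumerate}
The difficult part is the last one. We derive it from a three-line dyadic estimate, which shows that $\sqrt{E(t)/t}$ is integrable. This replaces both the comparison principle and the reduction to the real line in the original argument. The new condition is optimal, and the same estimate confirms a conjecture of Siegel and Wojtowytsch in discrete time.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the speed at which the gradient flow $\dot x_t=-\nabla f(x_t)$ minimizes a convex $C^1$-function $f$ on a real Hilbert space $H$. For a solution $x\in C^1([0,\infty);H)$, we denote the excess energy, the speed and the length by
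\[
E(t)=f(x_t)-\inf f,\qquad v(t)=\|\dot x_t\|,\qquad \Lambda=\int_0^\infty v(t)\dt .
\]
The words `increasing' and `decreasing' are used in the non-strict sense.

If $f$ has a minimizer, the textbook rate is $E(t)=O(1/t)$. Estimates of order $o(1/t)$ appear in \cite{Gul05} and, for gradient descent, in \cite{LW19}. Siegel and Wojtowytsch \cite{SW23} discovered that the finer behavior of $E$ depends on whether $H$ has finite dimension. We prove their theorem in the following form.

\begin{theorem}\label{theorem main}
Let $g:[1,\infty)\to(0,\infty)$ be decreasing with $\lim_{t\to\infty}g(t)=0$.
\begin{enumerate}
\item There is a convex $C^1$-function $f:\R\to\R$ with $\inf f=0$ and without a minimizer which has a gradient flow with $E\geq g$ on $[1,\infty)$.

\item If $f:H\to\R$ has a minimizer $x^*$, then every gradient flow satisfies
\[
\int_0^\infty E(t)\dt\leq\frac{\|x_0-x^*\|^2}2\qquad\text{and}\qquad\lim_{t\to\infty}t\,E(t)=0.
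\]

\item If $H$ is separable and infinite-dimensional, there is a continuous quadratic form $F$ on $H$, positive except at $0$ and independent of $g$, which has a gradient flow with $E\geq g$ on $[1,\infty)$ whenever $g$ is integrable.

\item If $\dim H<\infty$ and $f$ has a minimizer, every gradient flow has finite length. In any Hilbert space, a gradient flow of finite length $\Lambda$ satisfies
\begin{equation}\label{eq main}
\int_0^\infty\sqrt{\frac{E(t)}t}\dt\leq(2+\sqrt2)\,\Lambda .
\end{equation}
Hence $\liminf_{t\to\infty}E(t)/g(t)=0$ if $\int_1^\infty\sqrt{g(t)/t}\dt=\infty$. This applies to the convex, decreasing, integrable function $g(t)=1/\big((1+t)\log^2(1+t)\big)$, so that
\[
\liminf_{t\to\infty}\,t\log^2(t)\,E(t)=0.
\]

\item If $\int_1^\infty\sqrt{g(t)/t}\dt<\infty$, there is a convex $C^1$-function $f:\R\to\R$ with a minimizer which has a gradient flow with $E\geq g$ on $[1,\infty)$.
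\end{enumerate}
\end{theorem}

Parts (1)--(4) contain the four main statements of \cite{SW23}, numbered as in its abstract. The assumptions on $g$ cost nothing: any bounded function with limit zero can be replaced by its majorant $e^{-t}+\sup_{s\geq t}g(s)$. The explicit criterion given by \eqref{eq main} and (5) is not in \cite{SW23}. That article also has results on stochastic gradients and the heavy ball ODE, which we do not discuss.

Section \ref{section flow} contains the proof of Theorem \ref{theorem main}. Section \ref{section discrete} treats gradient descent. The comparison principle of \cite{SW23} is not used in either, but we give a short proof of it in the appendix.

\subsection{Relation to earlier work}

The only earlier proof of (4) known to us is the original one. It quotes the theorem of Manselli and Pucci \cite{MP91} that the flow has finite length, transfers the flow to the real line, and applies a comparison principle for $\int\sqrt{-g'}$ among convex functions \cite[Lemma A.1]{SW23}. Most of the work lies in this principle, which is proved there in two ways. One proof combines an induction on averages of permutations with an approximation by Riemann sums. The other finds a minimizer by compactness in $BV$ and identifies it through a series of competitors.

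We do not compare decay curves. The length is the integral of $v$, the energy is the tail integral of $v^2$, and $v$ is decreasing. Lemma \ref{lemma dyadic} below then gives \eqref{eq main} at once. Neither second derivatives of $f$ nor a Lipschitz condition on $\nabla f$ is needed. On the side of the examples, a single sum of exponentials yields (1), (3) and (5).

The individual tools are classical, and we prove all of them, including the finiteness of the length. Lemma \ref{lemma dyadic} is the continuous form of one of Stechkin's inequalities from approximation theory. Jahn and Ullrich \cite{JU21} describe its history and show that the optimal constant is $\pi/2$. Our contribution is the observation that this inequality, applied to the speed, settles the question for gradient flows.

\subsection{Technical tools}

We need only one inequality.

\begin{lemma}\label{lemma dyadic}
If $v:(0,\infty)\to[0,\infty)$ is decreasing, then
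\[
\int_0^\infty\left(\frac1t\int_t^\infty v(s)^2\ds\right)^{1/2}\dt\leq(2+\sqrt2)\int_0^\infty v(t)\dt .
\]
\end{lemma}

\begin{proof}
On the interval $[2^kt,2^{k+1}t]$ we have $v\leq v(2^kt)$, so
\[
\left(\frac1t\int_t^\infty v(s)^2\ds\right)^{1/2}\leq\left(\sum_{k=0}^\infty2^k\,v(2^kt)^2\right)^{1/2}\leq\sum_{k=0}^\infty2^{k/2}\,v(2^kt).
\]
The $k$-th term on the right has integral $2^{-k/2}\int_0^\infty v$, and $\sum_{k\geq0}2^{-k/2}=2+\sqrt2$.
\end{proof}

\section{Gradient flows in continuous time}\label{section flow}

\subsection{Convex objectives: Basic estimates}

The facts in this subsection are standard, see e.g.\ \cite{Bre73}. By the chain rule and convexity, we have for every $y\in H$
\begin{equation}\label{eq basic}
\frac{d}{dt}f(x_t)=-v(t)^2,\qquad
\frac d{dt}\frac{\|x_t-y\|^2}2=\langle\nabla f(x_t),y-x_t\rangle\leq f(y)-f(x_t).
\end{equation}
In particular $f(x_t)$ is decreasing, and integration gives
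\begin{equation}\label{eq integrated}
T\,\big(f(x_T)-f(y)\big)\leq\int_0^T\big(f(x_t)-f(y)\big)\dt\leq\frac{\|x_0-y\|^2}2 .
\end{equation}

\begin{lemma}\label{lemma speed}
The speed $v$ is decreasing, and $E(t)=\int_t^\infty v(s)^2\ds$.
\end{lemma}

\begin{proof}
Since the gradient of a convex function is monotone, we have for $h>0$
\[
\frac d{dt}\|x_{t+h}-x_t\|^2=-2\,\langle\nabla f(x_{t+h})-\nabla f(x_t),\,x_{t+h}-x_t\rangle\leq0 .
\]
Thus $\|x_{t+h}-x_t\|/h$ is decreasing in $t$, and so is its limit $v(t)$ as $h\to0$. By \eqref{eq integrated}, $\lim_{T\to\infty}f(x_T)\leq f(y)$ for all $y$, so $f(x_T)\to\inf f$. It remains to integrate the first identity in \eqref{eq basic} over $(t,\infty)$.
\end{proof}

\subsection{Objectives with minimizers: Hilbert spaces}

\begin{proof}[Proof of Theorem \ref{theorem main} (2)]
Take $y=x^*$ and $T\to\infty$ in \eqref{eq integrated}. As $E$ is decreasing, it follows that $t\,E(t)\leq2\int_{t/2}^\infty E(s)\ds\to0$.
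\end{proof}

All of our examples use the same decay curve. Given $g$ as in Theorem \ref{theorem main}, set for $k\geq0$ and $t\geq0$
\begin{equation}\label{eq G}
b_k=g(2^k)-g(2^{k+1}),\qquad a_k=2e\sqrt{2^kb_k},\qquad G(t)=\sum_{k=0}^\infty b_k\,e^{2-t/2^k}.
\end{equation}
Since $b_k\geq0$ and $\sum_kb_k=g(1)\in(0,\infty)$, the function $G$ is convex and $C^1$, with $G'<0$ and limit zero. It majorizes $g$, because
\[
G(t)\geq\sum_{k\geq j}b_k=g(2^j)\geq g(t)\qquad\text{for }2^j\leq t\leq2^{j+1}.
\]
Moreover $b_k\leq g(2^k)$, so Cauchy's condensation test for the decreasing functions $g(t)$ and $\sqrt{g(t)/t}$ gives
\begin{equation}\label{eq condensation}
\int_1^\infty g(t)\dt<\infty\ \Rightarrow\ \sum_ka_k^2<\infty,\qquad\qquad
\int_1^\infty\sqrt{\frac{g(t)}t}\dt<\infty\ \Rightarrow\ \sum_ka_k<\infty .
\end{equation}

The quadratic form below is a discrete version of the one in \cite[Lemma 2.6]{SW23}.

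\begin{proof}[Proof of Theorem \ref{theorem main} (3)]
Identify $H$ with $\ell^2$ and let $F(u)=\frac14\sum_{k\geq0}2^{-k}u_k^2$. If $g$ is integrable, then $(a_k)\in\ell^2$ by \eqref{eq condensation}. The gradient flow starting at this point is $u_k(t)=a_k\,e^{-t/2^{k+1}}$, and $F(u(t))=G(t)\geq g(t)$ for $t\geq1$.
\end{proof}

\subsection{Objectives with minimizers: Real line}

In one dimension, we can prescribe the decay curve and recover the objective. This is the construction of \cite[Lemma 2.7]{SW23}. Defining $f'$ first makes the convexity of $f$ immediate.

\begin{lemma}\label{lemma line}
Let $G\in C^1[0,\infty)$ be convex with $G'<0$ and $\lim_{t\to\infty}G(t)=0$. Then $G$ is the excess energy of a gradient flow of a convex $C^1$-function $f:\R\to\R$ with $\inf f=0$. If $\sqrt{-G'}$ is integrable, then $f$ has a minimizer.
\end{lemma}

\begin{proof}
The function $v=\sqrt{-G'}$ is positive and continuous, and it decreases to zero. Hence $x_t=\int_0^tv(s)\ds$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,\Lambda)$, where $\Lambda=\int_0^\infty v\leq\infty$. Define $p(x_t)=v(t)$, and extend $p$ by $v(0)$ on $(-\infty,0)$ and by $0$ on $[\Lambda,\infty)$. Then $p$ is continuous and decreasing. Set $f(y)=\int_y^\infty p(z)\dz$. The substitution $z=x_s$ gives
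\[
f(x_t)=\int_t^\infty v(s)^2\ds=G(t).
\]
Thus $f$ is finite, convex and $C^1$, with $\inf f=0$ and $\dot x_t=p(x_t)=-f'(x_t)$. If $\Lambda<\infty$, then $f(\Lambda)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main} (5)]
Apply Lemma \ref{lemma line} to the function $G$ in \eqref{eq G}. There is a minimizer since, by \eqref{eq condensation},
\[
\int_0^\infty\sqrt{-G'(t)}\dt\leq\sum_{k=0}^\infty\sqrt{2^{-k}b_k}\int_0^\infty e^{1-t/2^{k+1}}\dt=\sum_{k=0}^\infty a_k<\infty.\qedhere
\]
\end{proof}

We also recover the observation of \cite[Example 2.9]{SW23} that the rate $o(1/t)$ cannot be quantified, by a similar choice of step function.

\begin{example}
Let $\phi$ be any function with $\lim_{t\to\infty}\phi(t)=\infty$. Choose $R_n\geq n$ with $\phi(R_n)\geq8^n$ and set
\[
g=\sum_{n=1}^\infty\frac{1_{[1,R_n]}}{4^nR_n},\qquad\text{so that}\qquad
\int_1^\infty\sqrt{\frac{g(t)}t}\dt\leq\sum_{n=1}^\infty2^{-n}\int_0^{R_n}\frac{\mathrm dt}{\sqrt{R_nt}}=2 .
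\]
The flow given by (5) satisfies $R_n\,\phi(R_n)\,E(R_n)\geq2^n$, so $E$ is not $O\big(1/(t\,\phi(t))\big)$. In particular, the lower limits in (4) cannot be replaced by limits.
\end{example}

\subsection{Objectives with minimizers: Finite dimension}

A map $x:[0,\infty)\to\R^d$ is called \emph{self-contracted} if
\begin{equation}\label{eq self-contracted}
\|x_r-x_s\|\leq\|x_t-x_s\|\qquad\text{whenever }t\leq r\leq s.
\end{equation}
The dimension enters only through the following result of Manselli and Pucci \cite{MP91} and Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL15}. We follow their idea that the remaining part of the curve shrinks in some direction whenever the curve moves. As in \cite{DDD19}, finitely many directions suffice.

\begin{lemma}\label{lemma length}
A bounded self-contracted map $x:[0,\infty)\to\R^d$ has finite length.
\end{lemma}

\begin{proof}
Let $\delta=1/(2d+2)$ and let $W$ be a finite $\delta$-net of the closed unit ball.

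{\bf Step 1. Choosing a direction.} We claim that for every $t$ there is $w\in W$ with
\begin{equation}\label{eq direction}
\langle w,x_s-x_t\rangle\geq\delta\,\|x_s-x_t\|\qquad\forall\ s\geq t.
\end{equation}
Let $U$ be the set of unit vectors $(x_s-x_t)/\|x_s-x_t\|$ with $s>t$ and $x_s\neq x_t$. We may assume that $U\neq\emptyset$. Squaring \eqref{eq self-contracted} gives $2\langle x_r-x_t,x_s-x_t\rangle\geq\|x_r-x_t\|^2$, so inner products within $U$ are non-negative. By Carath\'eodory's theorem, each point of the convex hull of $U$ is a convex combination $\sum_{i=0}^d\lambda_iu_i$ with $u_i\in U$. Its squared norm is therefore at least $\sum_i\lambda_i^2\geq1/(d+1)=2\delta$. The point $q$ of least norm in the closed convex hull satisfies $\langle q,u\rangle\geq\|q\|^2\geq2\delta$ for all $u\in U$. Any $w\in W$ with $\|w-q\|\leq\delta$ gives \eqref{eq direction}.

{\bf Step 2. Telescoping.} The functions $m_w(t)=\inf_{s\geq t}\langle w,x_s\rangle$ are increasing and bounded, and so is $M=\sum_{w\in W}m_w$. Fix $t\leq r$ and take $w$ as in \eqref{eq direction}. For $s\geq r$, the triangle inequality and \eqref{eq self-contracted} give $\|x_r-x_t\|\leq2\|x_s-x_t\|$. Hence
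\[
M(r)-M(t)\geq m_w(r)-m_w(t)\geq\inf_{s\geq r}\langle w,x_s-x_t\rangle\geq\frac\delta2\,\|x_r-x_t\| .
\]
Summing over any partition bounds the length by $2(\sup M-M(0))/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main} (4)]
If $f$ has a minimizer $x^*$, then \eqref{eq basic} with $y=x^*$ shows that the flow is bounded. With $y=x_s$, it shows that $t\mapsto\|x_t-x_s\|$ is decreasing on $[0,s]$, which is \eqref{eq self-contracted}. In finite dimension, Lemma \ref{lemma length} gives $\Lambda<\infty$.

In any Hilbert space, Lemmas \ref{lemma dyadic} and \ref{lemma speed} give \eqref{eq main}. If $\Lambda<\infty$ and $E\geq\varepsilon g$ for some $\varepsilon>0$ and all large $t$, it follows that $\sqrt{g(t)/t}$ is integrable. This fails for $g(t)=1/\big((1+t)\log^2(1+t)\big)$, where $\sqrt{g(t)/t}\sim1/(t\log t)$.
\end{proof}

Part (4) includes every barrier which the method of \cite{SW23} provides, namely the convex $g$ with $\int^\infty\sqrt{-g'}=\infty$. Indeed, convexity gives $g(t)/t\geq-g'(2t)$.

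\subsection{Objectives without minimizers}

\begin{proof}[Proof of Theorem \ref{theorem main} (1)]
Form $G$ as in \eqref{eq G} with $g(t)+1/t$ in place of $g(t)$, and apply Lemma \ref{lemma line}. The resulting flow satisfies $E(t)\geq g(t)+1/t$ for $t\geq1$. As $E$ is not integrable, $f$ has no minimizer by (2).
\end{proof}

This completes the proof of Theorem \ref{theorem main}.

\section{Gradient descent in discrete time}\label{section discrete}

Siegel and Wojtowytsch conjectured that their logarithmic improvement has an analogue for gradient descent paths of finite length \cite[Section 3.1]{SW23}. This also follows from Lemma \ref{lemma dyadic}.

\begin{corollary}
Let $f:H\to\R$ be convex with $L$-Lipschitz gradient, and let $x_{n+1}=x_n-\eta\nabla f(x_n)$ with $0<\eta<2/L$. If $\Lambda=\sum_{n\geq0}\|x_{n+1}-x_n\|<\infty$, then $E_n=f(x_n)-\inf f$ satisfies
\[
\sum_{n=1}^\infty\sqrt{\frac{\eta\,E_n}n}\leq(2+\sqrt2)\,\Lambda,\qquad\text{and hence}\qquad\liminf_{n\to\infty}\,n\log^2(n)\,E_n=0.
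\]
\end{corollary}

\begin{proof}
The Baillon--Haddad inequality \cite{BH77} states that
\[
\|\nabla f(x)-\nabla f(y)\|^2\leq L\,\langle\nabla f(x)-\nabla f(y),x-y\rangle\qquad\forall\ x,y\in H.
\]
Expanding a square shows that $x\mapsto x-\eta\nabla f(x)$ is $1$-Lipschitz, so $d_n=\|x_{n+1}-x_n\|$ is decreasing. Since $\Lambda<\infty$, the iterates converge to a fixed point of this map, which is a minimizer. By convexity,
\[
f(x_k)-f(x_{k+1})\leq\langle\nabla f(x_k),x_k-x_{k+1}\rangle=\frac{d_k^2}\eta,\qquad\text{so}\qquad\eta\,E_n\leq\sum_{k\geq n}d_k^2 .
\]
Apply Lemma \ref{lemma dyadic} to $v(t)=d_{\lfloor t\rfloor}$. For $n-1<t<n$, the integrand on its left-hand side is at least $\sqrt{\eta E_n/n}$.
\end{proof}

\appendix

\section{The comparison principle}

The principle on which \cite{SW23} relies is of independent interest. It can be proved quickly by testing with the functions $z\mapsto\min\{z,\lambda\}$, a standard device in the theory of majorization \cite{HLP52}.

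\begin{lemma}
Let $g,G:[0,\infty)\to[0,\infty)$ be differentiable and convex with limit zero at infinity. If $g\leq G$, then $\int_0^\infty\sqrt{-g'(t)}\dt\leq\int_0^\infty\sqrt{-G'(t)}\dt$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$. As $-G'$ decreases to zero, there is $\tau\geq0$ with $-G'\geq\lambda$ on $(0,\tau)$ and $-G'\leq\lambda$ on $(\tau,\infty)$. Then
\[
\int_0^\infty\min\{-g',\lambda\}\dt\leq\lambda\tau+g(\tau)\leq\lambda\tau+G(\tau)=\int_0^\infty\min\{-G',\lambda\}\dt .
\]
Integrate against $\lambda^{-3/2}\,\mathrm d\lambda$, using Tonelli's theorem and $\int_0^\infty\min\{z,\lambda\}\,\lambda^{-3/2}\,\mathrm d\lambda=4\sqrt z$.
\end{proof}

The asymptotic version in \cite[Lemma A.1]{SW23}, which assumes only $\liminf_{t\to\infty}G(t)/g(t)>0$, follows by translating time and multiplying $g$ by a small constant.

\end{document}
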